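\documentclass[3p,onecolumn]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\e}{\epsilon}
\newcommand{\er}{\operatorname{er}}
\newcommand{\CC}{{\mathscr C}}
\newcommand{\DD}{{\mathscr D}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\sd}{\bigtriangleup}

\begin{document}

\begin{frontmatter}

\title{Learning curves under non-atomic measures: thick trees and a fourth rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pestov characterized PAC learnability under non-atomic measures by replacing the points in the definition of VC dimension with uncountable sets. We ask what happens to individual learning curves under the same restriction on the measure. Without the restriction, the optimal rate is known to be exponential, linear, or arbitrarily slow. We show that the first of the two dividing lines survives: a universally separable class is learnable at an exponential rate under non-atomic measures if and only if it has no infinite Littlestone tree of uncountable sets, and otherwise no rule does better than $1/n$. The second one does not survive. Assuming Martin's Axiom, we construct a countable class of Borel sets which is learnable under non-atomic measures at rate $1/\sqrt n$ and at no faster rate, although the labels carry no noise. Learning rules are required, as in Pestov's work, to have a measurable error. The lower bound needs no set-theoretic assumption, and jointly measurable rules do not learn this class at any rate.
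\end{abstract}

\end{frontmatter}

\section{Introduction}

A theorem of Bousquet, Hanneke, Moran, van Handel and Yehudayoff \cite{BHMHY} describes how fast a suitably measurable concept class $\CC$ can be learned from noise-free data, when the constants in the error bound may depend on the distribution. Apart from trivial classes, there are three cases: (1) the optimal rate is exponential, (2) it is $1/n$, and (3) no rate at all can be guaranteed. The first case occurs exactly when $\CC$ has no infinite Littlestone tree, and the third exactly when it has an infinite Vapnik--Chervonenkis--Littlestone (VCL) tree. For bounds that are uniform in the distribution, Vidyasagar \cite[Problem 12.8]{vidyasagar} asked what changes if only non-atomic measures are allowed. Pestov \cite{pestov} answered, under Martin's Axiom, that VC dimension has to be taken modulo countable sets. Here we ask the corresponding question about learning curves: \emph{which rates occur under non-atomic measures, and are they governed by trees modulo countable sets?}

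For uniform bounds and a countable class, the passage to non-atomic measures amounts to deleting a countable subset of the domain \cite[Theorem 1.1]{pestov}. For learning curves this is false. Let $\Omega=\{0,1\}^{\N}\times\N$, and let $\CC$ consist of the sets $[u]\times J$, where $[u]$ is the cylinder of a binary word $u$ and $J\subseteq\{1,\ldots,\abs u\}$. The complement of any countable set contains a fibre $\{t\}\times\N$, all of whose finite subsets are shattered. Thus $\CC$ stays in case (3) whichever countable set is deleted. Yet under a non-atomic measure, the measure of $[u]\times J$ tends to zero as $\abs u\to\infty$. So every limit of concepts is itself a concept up to a null set, and the rule returning the first consistent concept in an enumeration of $\CC$ has an exponentially small error.

Pestov's other device, replacing points with uncountable sets, fares better. Define an \emph{infinite Littlestone tree modulo countable sets}, or a \emph{thick tree} for short, as a family of uncountable Borel sets $A_v$, indexed by the finite binary words, with the following property. For every word $w$ there is $C_w\in\CC$ which contains $A_v$ whenever $v1$ is an initial segment of $w$, and is disjoint from $A_v$ whenever $v0$ is an initial segment of $w$.

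We write $e_n(P)$ for the expected error of a learning rule after $n$ examples drawn from $P$. Precise definitions are in Section \ref{s:setting}; in particular, a \emph{realizable} distribution always has a non-atomic marginal. A class is \emph{universally separable} if all its members are pointwise limits of sequences from one countable subclass.

\begin{theorem}
\label{th:main}
Let $\CC$ be a non-empty universally separable class of Borel subsets of an uncountable standard Borel space. The following are equivalent.
\begin{enumerate}
\item $\CC$ is learnable at an exponential rate under non-atomic measures.
\item Some learning rule satisfies $e_n(P)=o(1/n)$ for every realizable $P$.
\item $\CC$ has no infinite Littlestone tree modulo countable sets.
\item For every non-atomic probability measure $\mu$, the closure of $\CC$ in $L^1(\mu)$ is countable.
\item Some learning rule has, for every realizable $P$, error exactly zero outside an event whose probability is exponentially small in $n$.
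\end{enumerate}
\end{theorem}

No additional axioms are needed here. The main step is (4)$\Rightarrow$(5). A learner who knew $\mu$ could enumerate the countably many possible targets. However, the list depends on $\mu$, and there may be continuum many targets in all, as the dyadic vertical strips in the unit square show. We replace the list with an ordinal rank on subclasses of $\CC$ that does not depend on the measure, and take the limit of the consistent concepts along an ultrafilter of the highest rank.

One would now expect thickened VCL trees to complete the trichotomy. But the trichotomy itself can fail. To show this we use Martin's Axiom, a consequence of the Continuum Hypothesis which is also consistent with its negation. We need it only through the fact that every set of cardinality less than $2^{\aleph_0}$ is null for every non-atomic Borel probability measure \cite[Theorem II.2.21]{kunen}.

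\begin{theorem}
\label{th:root}
There is a countable class $\CC$ of Borel subsets of a standard Borel space with the following properties under non-atomic measures.
\begin{enumerate}
\item If $\CC$ is learnable at rate $R$, then $\inf_n\sqrt n\,R(n)>0$.
\item Under Martin's Axiom, some learning rule satisfies $e_n(P)=o(1/\sqrt n)$ for every realizable $P$.
\item No jointly measurable learning rule learns $\CC$ at any rate.
\end{enumerate}
In particular, under Martin's Axiom, $\CC$ is learnable at rate $R$ if and only if $\inf_n\sqrt n\,R(n)>0$.
\end{theorem}

The new rate comes from the gap between two notions of a learning rule. In \cite{pestov}, the error must be a measurable function of the sample, which is what one needs in order to speak of a learning curve. In \cite{BHMHY}, the prediction must be jointly measurable in the sample and the test point. A rule of the first kind can recover a polynomial curve from a single random point on it. What it cannot do is decide, in a way affecting a set of positive area, whether its positive examples came from a curve or from the whole plane. If it faces $q$ such decisions at once, then trusting the examples everywhere costs about $q/n$, and distrusting them anywhere costs about $1/q$.

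The contrast between exponential and linear curves goes back to Schuurmans \cite{schuurmans}; see also \cite{AL}. The trichotomy was refined in \cite{BHMST} and carried over to multiclass problems in \cite{KVK,HMZ}, in each case over all marginal distributions. Appendix C of \cite{BHMHY} shows that the strategies used there can be non-measurable when the class is, but exhibits no new rate. The behaviour in Theorem \ref{th:root}, where every curve is $o(1/\sqrt n)$ but no faster rate is common to all of them, is known for noisy labels \cite{HM}. We know of no earlier instance for noise-free binary classification with unrestricted hypotheses. The work on set theory in learning in \cite{pestov,BHMSY,BMM,CFR} concerns uniform bounds.

Several ideas are borrowed. Our rank is modelled on Morley's rank and degree \cite{morley}, and it plays the role that the ordinal Littlestone dimension plays in \cite{BHMHY}. The passage from pointwise to $L^1$ limits belongs to Talagrand's theory of Glivenko--Cantelli classes \cite{tal87,tal96}. Guessing the first consistent object in a well-ordering is the method of \cite{pestov}, and earlier of Hardin and Taylor \cite{HT}; the failure of Fubini's theorem behind it is due to Sierpi\'nski \cite{sierpinski}.

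After fixing the setting, we prove in Section \ref{s:nec} the parts of Theorem \ref{th:main} that hold for every class. Sections \ref{s:gc} and \ref{s:rank} construct the exponential rule. Section \ref{s:class} describes the class of Theorem \ref{th:root}, and the two sections after it give the lower and the upper bounds. We then assemble the proofs and list some open problems.

\section{The setting}
\label{s:setting}

The domain $\Omega$ is an uncountable standard Borel space, $Z=\Omega\times\{0,1\}$ is the space of \emph{examples}, and $\N=\{1,2,\ldots\}$. An example is \emph{positive} if its label is $1$. Measures are Borel and are identified with their completions. We write $P^n$ for a product measure and $\norm{P-Q}=\sup_B\abs{P(B)-Q(B)}$ for the total variation distance. Every uncountable Borel set carries a non-atomic probability measure. A family of sets is \emph{shattered} by $\CC$ if, for any two disjoint finite subfamilies, some concept contains all sets of the first and misses all sets of the second.

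For a finite measure $P$ on $Z$ and a universally measurable $H\subseteq\Omega$, put
\[\er_P(H)=P\{(x,y)\colon\chi_H(x)\neq y\}.\]
A probability measure $P$ is \emph{realizable} if its marginal $\mu$ on $\Omega$ is non-atomic and, as in \cite{BHMHY}, $\inf_{C\in\CC}\er_P(C)=0$. A sequence of concepts with summable errors then converges $\mu$-almost everywhere to a Borel set $F$, the \emph{target}, and $\er_P(H)=\mu(H\sd F)$. In particular, almost every sample is consistent with some concept.

A \emph{learning rule} $\LL$ assigns to every sample $S\in Z^n$, $n\in\N$, a universally measurable set $\LL(S)\subseteq\Omega$, in such a way that
\begin{equation}
\label{eq:meas}
S\mapsto\er_P(\LL(S))\quad\text{is $P^n$-measurable for every $n$ and every realizable $P$.}
\end{equation}
This is the measurability condition of \cite{pestov}, imposed on all realizable distributions. As in \cite{BHMHY}, the hypothesis need not belong to $\CC$. The rule is \emph{jointly measurable} if the sets $\{(S,x)\colon x\in\LL(S)\}\subseteq Z^n\times\Omega$ are universally measurable. The \emph{learning curve} of $\LL$ at $P$ is
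\[e_n(P)=\int\er_P(\LL(S))\,dP^n(S).\]
A \emph{rate} is a positive sequence $R(n)\to0$. The class is \emph{learnable at rate $R$ under non-atomic measures} if some rule has $e_n(P)=O(R(n))$ for every realizable $P$. It is learnable \emph{at an exponential rate} if instead $e_n(P)=O(e^{-cn})$ for some $c>0$. All constants may depend on $P$.

Our lower bounds start from a uniform boundedness principle.

\begin{lemma}
\label{l:baire}
Let $\LL$ be a learning rule and $b_{k,n}$ real numbers. Suppose every realizable $P$ admits a $k\in\N$ such that $e_n(P)\le b_{k,n}$ for all $n$. Then every non-empty set $\QQ$ of realizable distributions contains a $P_0$ such that, for some $k$ and some $r\in(0,1)$,
\[e_n(P)\le b_{k,n}\quad\text{for all $n$ and all $P\in\QQ$ with }\norm{P-P_0}\le r.\]
\end{lemma}

\begin{proof}
Let $P,Q$ be realizable. Choose a Borel function $g\le1$ which majorizes $\er_P(\LL(\cdot))$ and equals it $P^n$-almost everywhere. Then $g+\norm{P-Q}$ majorizes $\er_Q(\LL(\cdot))$, so $e_n(Q)\le e_n(P)+(n+1)\norm{P-Q}$. Thus each $e_n$ is continuous. The closure of $\QQ$ in total variation is complete and consists of realizable distributions. It is covered by the closed sets $\{P\colon e_n(P)\le b_{k,n}\text{ for all }n\}$. By the Baire Category Theorem one of them contains a ball, whose centre can be taken in $\QQ$.
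\end{proof}

\section{Absence of thick trees as a necessary condition}
\label{s:nec}

In this section $\CC$ is an arbitrary class of Borel sets. Denote by $K_\mu$ its closure in $L^1(\mu)$. Elements of $K_\mu$ are represented by Borel sets.

\begin{theorem}
\label{th:nec}
If $\CC$ has a thick tree, then for every learning rule there is a realizable $P$ with $e_n(P)>1/(10n)$ for infinitely many $n$.
\end{theorem}

\begin{proof}
Choose a non-atomic probability measure $\mu_v$ on each $A_v$. Say that a distribution \emph{follows} a word $w$ if it is a convex combination of the measures $\mu_v\otimes\delta_y$, where $vy$ runs over the non-empty initial segments of $w$. It is then realized by $C_w$. Let $\QQ$ consist of all distributions that follow some word.

If the conclusion fails, Lemma \ref{l:baire} gives $P_0$ following a word $w$, and $k,r$, such that $e_n(P)\le1/(10n)$ whenever $n\ge k$ and $P\in\QQ$ is within $r$ of $P_0$. Take $n\ge\max\{k,2,1/r\}$ and put
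\[Q_y=(1-1/n)P_0+(1/n)\,\mu_w\otimes\delta_y,\qquad y=0,1.\]
Then $Q_y$ follows $wy$ and is within $r$ of $P_0$. We have $Q_y^n\ge\frac14P_0^n$, and $\er_{Q_0}(H)+\er_{Q_1}(H)\ge1/n$ for every $H$. Hence $e_n(Q_0)+e_n(Q_1)\ge1/(4n)$, a contradiction.
\end{proof}

\begin{lemma}
\label{l:perfect}
If $K_\mu$ is uncountable for some non-atomic $\mu$, then $\CC$ has a thick tree.
\end{lemma}

\begin{proof}
The Polish space $K_\mu$ contains a non-empty perfect set $\Pi$. Pick $F_\emptyset\in\Pi$. Suppose that $F_v\in\Pi$ is defined for $\abs v=k$, and that sets $B_u$ of positive measure are defined for $\abs u<k$. Take $\delta_k>0$ with $\delta_k\le8^{-k}\mu(B_u)/2$ for all these $u$. For each $v$ of length $k$, choose a concept $C_v$ and two distinct elements $F_{v0},F_{v1}$ of $\Pi$, all three within $\delta_k$ of $F_v$. Name the last two so that $B_v=F_{v1}\setminus F_{v0}$ has positive measure. Now let
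\[A_v=B_v\setminus\bigcup_{\abs w>\abs v}\bigl((C_w\sd F_w)\cup(F_{w0}\sd F_w)\cup(F_{w1}\sd F_w)\bigr).\]
The part removed has measure at most $\sum_{k>\abs v}3\cdot2^k\delta_k\le\mu(B_v)/2$. So $A_v$ has positive measure and is uncountable. If $vy$ is an initial segment of $w$, then on $A_v$ the concept $C_w$ agrees with $F_{vy}$, whose indicator equals $y$ there.
\end{proof}

\section{Countable closures and the Glivenko--Cantelli property}
\label{s:gc}

In this section and the next, $\CC=\{C_i\colon i\in\N\}$ is a countable class such that $K_\mu$ is countable for every non-atomic probability measure $\mu$.

\begin{lemma}
\label{l:regular}
There is no non-atomic probability measure $\mu$ such that, for every $n$, the class $\CC$ shatters $\mu^n$-almost every $n$-tuple.
\end{lemma}

\begin{proof}
Suppose $\mu$ is such a measure, and fix a Polish topology on $\Omega$. We claim that any Borel sets $B_1,\ldots,B_n$ of positive measure, repetitions allowed, contain compact subsets of positive measure that form a shattered family. Indeed, since $\CC$ is countable, a single choice of concepts $C^J$, $J\subseteq\{1,\ldots,n\}$, cuts out the respective patterns $J$ on a set of tuples of positive measure in $B_1\times\cdots\times B_n$. This set is the product of the sets
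\[B_l\cap\bigcap_{J\ni l}C^J\setminus\bigcup_{J\not\ni l}C^J,\qquad l=1,\ldots,n.\]
So each factor has positive measure, and inner regularity gives the claim. The resulting sets are pairwise disjoint.

Apply the claim repeatedly, at each stage to two copies of every set from the previous stage and one copy of $\Omega$. At stage $k$ this gives a shattered family of non-empty compact sets $X_{l,u}$, where $l\le k$ and $u\in\{0,1\}^{k-l}$, with $X_{l,u0},X_{l,u1}\subseteq X_{l,u}$. The compact sets $X_l=\bigcap_m\bigcup_{\abs u=m}X_{l,u}$ are uncountable and form an infinite shattered family. Let $\nu=\sum_l2^{-l}\nu_l$, where $\nu_l$ is a non-atomic probability measure on $X_l$. Every union of sets $X_l$ belongs to $K_\nu$, which is therefore uncountable. This contradicts our standing assumption.
\end{proof}

Write $\mu_n$ for the empirical measure of an i.i.d.\ sample from $\mu$. We use the following result for countable classes.

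\begin{theorem}[Talagrand \cite{tal87,tal96}]
\label{th:talagrand}
Let $\DD$ be a countable class of Borel sets and $\mu$ a non-atomic probability measure. Either $\sup_{D\in\DD}\abs{\mu_n(D)-\mu(D)}\to0$ almost surely, or there is a Borel set $A$ with $\mu(A)>0$ such that, for every $n$, the class $\DD$ shatters $\mu^n$-almost every tuple in $A^n$. \qed
\end{theorem}

For an ultrafilter $\xi$ on $\N$, let $H_\xi=\{x\in\Omega\colon\{i\colon x\in C_i\}\in\xi\}$ be the pointwise limit of the concepts along $\xi$.

\begin{lemma}
\label{l:gc}
Let $\mu$ be a non-atomic probability measure.
\begin{enumerate}
\item For every Borel set $F$, $\sup_i\abs{\mu_n(C_i\sd F)-\mu(C_i\sd F)}\to0$ almost surely.
\item $K_\mu$ is compact.
\item For every ultrafilter $\xi$, the set $H_\xi$ is $\mu$-measurable and $\lim_{i\to\xi}\mu(C_i\sd H_\xi)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The classes $\{C_i\sd F\}$ and $\CC$ shatter the same tuples. Apply Theorem \ref{th:talagrand} and Lemma \ref{l:regular}.

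(2) Otherwise some sequence of indicators of concepts converges weakly in $L^2(\mu)$, but not in norm, to a function $g$. Then $g$ is not an indicator, so $A=\{0<g<1\}$ has positive measure. Fix $J\subseteq\{1,\ldots,n\}$. Along the sequence, the indicator of the set of tuples on which the concept cuts out $J$ converges weakly to $\prod_{l\in J}g(x_l)\prod_{l\notin J}(1-g(x_l))$. This function is positive on $A^n$. Hence the tuples in $A^n$ on which no concept cuts out $J$ form a null set. This contradicts Lemma \ref{l:regular} for the normalized restriction of $\mu$ to $A$.

(3) By (2), the concepts converge along $\xi$ in $L^1(\mu)$ to a Borel set $F$. Suppose $Y=H_\xi\sd F$ has outer measure $c>0$, and let $Y'\supseteq Y$ be a Borel set of measure $c$. Consider the $n$-tuples for which there is an $i$ such that $\mu(C_i\sd F)<c/2$ and every coordinate lying in $Y'$ lies in $C_i\sd F$. They form a Borel set. Since $\xi$ is closed under finite intersections, this set contains $(Y\cup(\Omega\setminus Y'))^n$, which has outer measure one. So the supremum in (1) is almost surely at least $\mu_n(Y')-c/2$. This tends to $c/2$, a contradiction.
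\end{proof}

Every set is measurable for a purely atomic measure, so (3) shows that $H_\xi$ is universally measurable.

\section{A rank on subclasses}
\label{s:rank}

We identify subclasses of $\CC$ with subsets of $\N$, that is, with points of the Cantor space. Call $U,U'\subseteq\N$ \emph{separated} if
\[\inf\{\mu(C_i\sd C_j)\colon i\in U,\ j\in U'\}>0\]
for some non-atomic probability measure $\mu$. These measures form a standard Borel space on which the maps $\mu\mapsto\mu(B)$ are Borel. So being separated is an analytic relation.

\begin{definition}
Let $\RR_0$ be the family of non-empty subsets of $\N$. Put $V\in\RR_{\alpha+1}$ if, for every $m\in\N$, the set $V$ has $m$ pairwise separated subsets belonging to $\RR_\alpha$. At countable limit ordinals take intersections.
\end{definition}

By induction, the families $\RR_\alpha$, $\alpha<\omega_1$, are analytic, closed under supersets, and decreasing in $\alpha$.

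\begin{lemma}
\label{l:rank}
The sets outside $\RR_\alpha$ form an ideal, and $\RR_\alpha$ is empty for some $\alpha<\omega_1$.
\end{lemma}

\begin{proof}
We show by induction that if $V\cup V'\in\RR_\alpha$, then $V$ or $V'$ is in $\RR_\alpha$. This is clear at zero and at limits. Let $V\cup V'\in\RR_{\alpha+1}$, and take $2m$ pairwise separated subsets in $\RR_\alpha$. Each meets $V$ or $V'$ in a member of $\RR_\alpha$. So one of $V,V'$ has $m$ pairwise separated subsets in $\RR_\alpha$, and the same one does for infinitely many $m$.

Call a \emph{scheme} a family $(U_v)_{\abs v\le k}$ of non-empty sets in which $U_{v0}$ and $U_{v1}$ are separated subsets of $U_v$. The relation of extending a scheme by one level is analytic. It is also well-founded. Indeed, given an infinite scheme, let $\mu$ be a convex combination, with positive weights, of the countably many measures witnessing separation. The closures in $K_\mu$ of the subclasses $U_v$ are non-empty and, by Lemma \ref{l:gc}(2), compact. They decrease along branches and are disjoint for siblings. This makes $K_\mu$ uncountable, contrary to our assumption.

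An analytic well-founded relation has countable rank \cite[Theorem 31.1]{kechris}. By induction on $\alpha$, a scheme whose last level lies in $\RR_\alpha$ has rank at least $\alpha$. Applied to the scheme consisting of $\N$ alone, this shows that $\N\notin\RR_\alpha$ for some countable $\alpha$.
\end{proof}

For non-empty $V$ put $\tau(V)=(\alpha,m)$. Here $\alpha$ is the largest ordinal with $V\in\RR_\alpha$, and $m\in\N$ is the largest number of pairwise separated subsets of $V$ belonging to $\RR_\alpha$. Order these pairs lexicographically. The function $\tau$ is monotone under inclusion and takes countably many values. The sets $\{V\colon\tau(V)\ge(\alpha,m)\}$ are analytic, so $\tau$ is universally measurable.

By the Jankov--von Neumann theorem \cite[Theorem 18.1]{kechris}, an analytic relation admits a universally measurable selection. Thus, when $\tau(V)=(\alpha,m)$, we can select $m$ pairwise separated subsets of $V$ in $\RR_\alpha$ as a universally measurable function of $V$. Let $U(V)$ be the first of them. By the maximality of $m$, it does not contain two separated members of $\RR_\alpha$. Using Lemma \ref{l:rank}, choose an ultrafilter $\xi(V)\subseteq\RR_\alpha$ containing $U(V)$.

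For a sample $S$, let $V_S$ be the set of indices of the concepts consistent with $S$. It is a Borel function of $S$. Define
\begin{equation}
\label{eq:rule}
\LL(S)=H_{\xi(V_S)},
\end{equation}
with $\LL(S)=\emptyset$ if $V_S$ is empty.

\begin{theorem}
\label{th:exp}
Formula (\ref{eq:rule}) defines a learning rule. For every realizable $P$ there are $p>0$ and $n_0$ such that
\[P^n\{S\colon\er_P(\LL(S))>0\}\le(1-p)^{\lfloor n/n_0\rfloor}\quad\text{for all }n\ge n_0.\]
\end{theorem}

\begin{proof}
Put $B_t=\{i\colon\er_P(C_i)<t\}$. For $t<t'$, the marginal of $P$ separates $B_t$ from $\N\setminus B_{t'}$. If $\tau(V)=(\alpha,m)$, then
\begin{equation}
\label{eq:err}
\er_P(H_{\xi(V)})=\lim_{i\to\xi(V)}\er_P(C_i)=\inf\{t\in{\mathbb Q}\colon U(V)\cap B_t\in\RR_\alpha\}.
\end{equation}
The first equality is Lemma \ref{l:gc}(3). For the second, if $t$ exceeds the limit, then $U(V)\cap B_t\in\xi(V)$. If $t<t'$ are both below the limit, then $U(V)\setminus B_{t'}\in\xi(V)$ is separated from $U(V)\cap B_t$, so the latter set is not in $\RR_\alpha$. The right side of (\ref{eq:err}) is universally measurable in $V$, which proves (\ref{eq:meas}).

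Almost surely $V_S\neq\emptyset$. Let $(\alpha,m)$ be the least value that $\tau(V_S)$ takes with positive probability at some sample size, say with probability $p$ at size $n_0$. Then $\tau(V_S)\ge(\alpha,m)$ almost surely at every size. Splitting a sample into groups of $n_0$ examples and using monotonicity, we see that equality holds with probability at least $1-(1-p)^{\lfloor n/n_0\rfloor}$.

Fix a rational $\e>0$. By Lemma \ref{l:gc}(1), a sufficiently long independent sample $S'$ satisfies $V_{S'}\subseteq B_\e$ with positive probability. Since $\tau(V_S\cap V_{S'})\ge(\alpha,m)$ almost surely, Fubini's theorem gives $\tau(V_S\cap B_\e)\ge(\alpha,m)$ for almost every $S$. If also $\tau(V_S)=(\alpha,m)$, then $V_S\setminus B_{2\e}\notin\RR_\alpha$, for otherwise $V_S$ would have $m+1$ pairwise separated subsets in $\RR_\alpha$. Hence $B_{2\e}\in\xi(V_S)$, and the error is at most $2\e$ by (\ref{eq:err}). Let $\e\to0$.
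\end{proof}

\section{A countable class built from curves}
\label{s:class}

Let $W=[0,1]\times({\mathbb R}/{\mathbb Z})$, with Lebesgue measure $\lambda$. A real polynomial $a$ determines the \emph{curve}
\[G_a=\{(t,\,a(t)\bmod1)\colon t\in[0,1]\}.\]
Let $\lambda_a$ be the image on $G_a$ of Lebesgue measure on $[0,1]$. Distinct curves have finite intersection, because a non-constant polynomial takes integer values at only finitely many points of $[0,1]$.

Identify $a\in[0,j)^j$ with the polynomial $a_0+a_1t+\cdots+a_{j-1}t^{j-1}$. The next lemma is an instance of Poincar\'e's method of arbitrary functions.

\begin{lemma}
\label{l:random}
Let $\Lambda_{j,n}$ be the average of $\lambda_a^n$ over $a$ uniformly distributed in $[0,j)^j$. If $j\ge n$, then $\Lambda_{j,n}\ll\lambda^n$. For fixed $n$, $\norm{\Lambda_{j,n}-\lambda^n}\to0$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Fix distinct $t_1,\ldots,t_n$ and condition on the coefficients $a_n,\ldots,a_{j-1}$. The vector $(a(t_1),\ldots,a(t_n))$ is a translate of $jX$, where $X$ is the image of a uniform point of $[0,1)^n$ under the invertible Vandermonde matrix. So $X$ has a density $g$, which does not depend on $j$. This gives absolute continuity. If $g$ is replaced with its averages over the cubes of the grid of mesh $1/j$, then $jX$ becomes exactly uniform modulo $1$, and so do its translates. The averages converge to $g$ in $L^1$. Integrate over $t_1,\ldots,t_n$ and use dominated convergence.
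\end{proof}

Put $E=\N\times W$, and call $\{i\}\times W$ the $i$-th \emph{block}. Let $M_j=\{1,\ldots,j\}\times[0,j)^j$. To $m=(i,a)\in M_j$ we attach one full block, together with a copy of a curve in every block:
\[D(m)=(\{i\}\times W)\cup(\N\times G_a).\]
A \emph{node} of length $k\ge0$ is a sequence $s=(m_1,\ldots,m_k)\in M_1\times\cdots\times M_k$. A \emph{branch} is an infinite sequence $b\in\prod_jM_j$. The domain $\Omega$ consists of the pairs $(s,x)$, where $s$ is a node and $x\in E$; such a point lies \emph{over} $s$. For a node or a branch $b=(m_1,m_2,\ldots)$, with initial segments $b|k$, put
\[T_b=\bigcup_{0\le k<\abs b}\{b|k\}\times D(m_{k+1}).\]

The concepts will be approximations to the sets $T_b$. For $m=(i,a)\in M_j$ and $l\in\N$, let $[m]_l=\{i\}\times I$, where $I$ is the half-open dyadic cube of side $2^{-l}$ containing $a$. Put $D_l(m)=\bigcup\{D(m')\colon m'\in[m]_l\}$. These sets decrease to $D(m)$ as $l\to\infty$.

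\begin{definition}
\label{d:class}
The class $\CC$ consists of the sets
\[C_{b,l}=\bigcup_{0\le k<l}[m_1]_l\times\cdots\times[m_k]_l\times D_l(m_{k+1}),\]
where $b=(m_1,m_2,\ldots)$ is a branch and $l\in\N$.
\end{definition}

There are finitely many concepts for each $l$, so $\CC$ is countable. For every branch, $C_{b,l}\to T_b$ pointwise. Hence every distribution with a non-atomic marginal and labels given by $T_b$ is realizable.

Let $\DD_j$ be the countable class consisting of $\emptyset$ and the sets $D_l(m)$, where $m\in M_j$ and $l\in\N$. Represent ${\mathbb R}/{\mathbb Z}$ by $[0,1)$. Since $0\le a(t)<j^2$, these sets are defined by one first-order formula over the real field, whose parameters are the block number and the corner and side of the cube. So they are Borel, and $\DD_j$ has finite VC dimension $d_j\ge1$ (by quantifier elimination and \cite{GJ}). The section of any concept over a node of length $k$ belongs to $\DD_{k+1}$.

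Call a sample \emph{thin} if it has no positive examples, or if there is a node $s$ carrying a positive example such that all examples not lying over $s$ are labelled according to $T_s$. In the second case $s$ is the longest node carrying a positive example, and we call it the \emph{top} of the sample. A subsample of a thin sample is thin.

\begin{lemma}
\label{l:structure}
Let $P$ be realizable, with target $F$.
\begin{enumerate}
\item Either $F$ is a concept up to a null set, or almost all samples are thin.
\item If almost all samples are thin, then almost all positive examples lie over a fixed chain of nodes. If infinitely many nodes of the chain carry positive examples with positive probability, then $F=T_b$ almost everywhere for a branch $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take a sequence of concepts $C_{b^h,l_h}$ converging to $F$ almost everywhere. If $l_h$ is bounded along a subsequence, then $F$ is a concept up to a null set. So let $l_h\to\infty$, and consider a sample of points of convergence. Let $s=(m_1,\ldots,m_k)$ be a longest node carrying a positive example. For large $h$ this example belongs to $C_{b^h,l_h}$, so $[m^h_i]_{l_h}=[m_i]_{l_h}$ for all $i\le k$. It follows that over every node of length at most $k$, other than $s$, the concepts converge to $T_s$. Over longer nodes all examples are negative. Thus the sample is thin.

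(2) The nodes of two independent positive examples are almost surely comparable. So the positive mass at each length is concentrated on a single node, and these nodes form a chain. Suppose the chain is infinite, with union $b$. Almost surely an infinite sample contains a positive example over a node longer than that of its first example. By thinness, the first example is labelled according to $T_b$.
\end{proof}

\section{The lower bounds}
\label{s:lower}

Let $\CC$ be the class of Definition \ref{d:class}, and suppose that a rule $\LL$ learns it at rate $R$. Let $\QQ$ be the set of distributions that have a non-atomic marginal, are labelled by $T_b$ for some branch $b$, and are concentrated over nodes of bounded length. Lemma \ref{l:baire} gives $P_0\in\QQ$, $r\in(0,1)$ and $K$ with
\begin{equation}
\label{eq:ball}
e_n(P)\le KR(n)\quad\text{for all $n$ and all $P\in\QQ$ with }\norm{P-P_0}\le r.
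\end{equation}
Let $P_0$ be labelled by $T_b$ and concentrated over nodes of length less than $k_0$. Given $j>k_0$, put $s=b|(j-1)$. Every branch extending $s$ labels $P_0$ correctly, so we are free to choose the next term in $M_j$. For a measure $\theta$ on $W$, write $\theta^{l,y}$ for its copy in block $l$ over $s$, with label $y$.

\begin{theorem}
\label{th:lower}
Under these assumptions, $\inf_n\sqrt n\,R(n)>0$.
\end{theorem}

\begin{proof}
Put $q=\lceil\sqrt n\rceil$ and $\eta=1/(4n)$, with $n$ so large that $\eta\le r/q$. By Lemma \ref{l:random}, choose $j>\max\{k_0,n,q\}$ such that $\norm{\Lambda_{j,n}-\lambda^n}\le1/16$. For $1\le i\le q+1$ and $a\in[0,j)^j$, define
\[P_{i,a}=(1-r)P_0+\sum_{l=1}^q\pi_l,\qquad
\pi_l=\begin{cases}(r/q)\,\lambda^{l,1}&\text{if }l=i,\\
(r/q-\eta)\,\lambda_a^{l,1}+\eta\,\lambda^{l,0}&\text{if }l\neq i.\end{cases}\]
This distribution is labelled by any branch that continues $s$ with $(i,a)$. So (\ref{eq:ball}) applies to it.

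Let $\bar P_i$ be the average of $P_{i,a}^n$ over $a$. Define $Q_i$ like $P_{i,a}$, with $\lambda$ in place of $\lambda_a$. Given $(w_1,\ldots,w_n)\in W^n$, generate a sample as follows. For each $h\le n$ pick a component of the mixture; use the point $w_h$ if the component is of the form $\lambda_a^{l,1}$, and otherwise draw from the component. This Markov kernel does not depend on $a$. It sends $\Lambda_{j,n}$ to $\bar P_i$ and $\lambda^n$ to $Q_i^n$. Hence $\bar P_i\ll Q_i^n$ and $\norm{\bar P_i-Q_i^n}\le1/16$. Since $\norm{Q_i-Q_{q+1}}\le\eta$, we get
\begin{equation}
\label{eq:close}
\norm{\bar P_i-\bar P_{q+1}}\le\tfrac1{16}+n\eta+\tfrac1{16}=\tfrac38.
\end{equation}

Let $\beta_l(S)$ be the $\lambda$-measure of the part of $\LL(S)$ in block $l$ over $s$. The distributions $Q_i$ are not realizable, so the measurability of $\beta_l$ requires an argument. Put
\[\nu=P_0+\sum_{l\le q}(\lambda^{l,0}+\lambda^{l,1}),\]
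so that $\bar P_i\ll\nu^n$ for all $i$. For $C\in\CC$, let $Z_C\subseteq Z$ be the graph of $\chi_C$. The restrictions to $Z_C$ of $\nu$ and of $\nu+\lambda^{l,y}$ are equivalent measures, and both are realizable after normalization. Apply (\ref{eq:meas}) to both and subtract. We find that the $\lambda$-measures of $\LL(S)\setminus C$ and of $C\setminus\LL(S)$ in block $l$ over $s$ are $\nu^n$-measurable functions on $Z_C^n$. Therefore so is $\beta_l$.

Since $\CC$ is countable, $\beta_l$ is $\nu^n$-measurable on the Borel set $\bigcup_CZ_C^n$. This set has full measure under every $P_{i,a}^n$, and so under every $\bar P_i$. Thus there are Borel functions $\gamma_l\colon Z^n\to[0,1]$ that equal $\beta_l$ outside a Borel set which is null for all $\bar P_i$. For almost every $a$, the exceptional set is null for $P_{i,a}^n$ as well.

The error of $\LL(S)$ under $P_{i,a}$ is at least $(r/q)(1-\beta_i(S))$ if $i\le q$, and at least $\eta\sum_{l\le q}\beta_l(S)$ if $i=q+1$. Averaging (\ref{eq:ball}) over $a$ gives
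\[KR(n)\ge\frac rq\Bigl(1-\int\gamma_i\,d\bar P_i\Bigr)\quad(i\le q),\qquad
KR(n)\ge\eta\sum_{l\le q}\int\gamma_l\,d\bar P_{q+1}.\]
Suppose $KR(n)\le r/(2q)$. The first inequality gives $\int\gamma_i\,d\bar P_i\ge1/2$ for all $i\le q$. By (\ref{eq:close}), $\int\gamma_i\,d\bar P_{q+1}\ge1/8$, and the second inequality gives $KR(n)\ge q/(32n)$. So for all large $n$,
\[KR(n)\ge\min\Bigl\{\frac r{2q},\frac q{32n}\Bigr\}\ge\frac r{32\sqrt n}.\qedhere\]
\end{proof}

\begin{theorem}
\label{th:joint}
The rule $\LL$ is not jointly measurable.
\end{theorem}

\begin{proof}
Otherwise, for each $n$ there is a universally measurable $B\subseteq Z^{n+1}$ with $e_n(P)=P^{n+1}(B)$ for all realizable $P$. It is the event that the rule, trained on the first $n$ examples, errs on the last. Choose $a,a'$ independently and uniformly in $[0,j)^j$, and put
\[P_{a,a'}=(1-r)P_0+\tfrac r2\bigl(\lambda_a^{1,1}+\lambda_{a'}^{1,0}\bigr).\]
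Almost surely $G_a\neq G_{a'}$. Then $P_{a,a'}$ is labelled by any branch continuing $s$ with $(2,a)$, and (\ref{eq:ball}) applies. Define $Q$ by replacing both $\lambda_a$ and $\lambda_{a'}$ with $\lambda$. The average of $P_{a,a'}^{n+1}$ is within $2\norm{\Lambda_{j,n+1}-\lambda^{n+1}}$ of $Q^{n+1}$. Under $Q$ the label is a fair coin on a set of mass $r$, so $Q^{n+1}(B)\ge r/2$. Letting $j\to\infty$, we obtain $KR(n)\ge r/2$ for every $n$. This contradicts $R(n)\to0$.
\end{proof}

\section{The upper bound under Martin's Axiom}
\label{s:upper}

Well-order the curves in order type $2^{\aleph_0}$, and let $G(w)$ be the first curve through $w\in W$. Enumerate $\CC$ and each $\DD_j$. Choose integers $k_n\ge0$ tending to infinity so slowly that $\sum_{j\le k_n}d_j\le n^{1/4}$.

We define $\LL(S)$ for a sample $S$ of size $n$. If $S$ is not thin, return the first concept consistent with $S$. If $S$ has no positive examples, return $\emptyset$. Otherwise let $s$ be the top of $S$, and return $T_s\cup(\{s\}\times D)$, where $D\subseteq E$ is obtained from the examples over $s$ as follows.
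\begin{enumerate}
\item[(a)] If $\abs s<k_n$, then $D$ is the first member of $\DD_{\abs s+1}$ consistent with them.
\item[(b)] If $\abs s\ge k_n$, then $D$ is a union of blocks and copies of curves. Let $N$ be the number of positive examples over $s$. Include each block that contains at least $\sqrt N$ examples, all of them positive. Next, \emph{mark} the first positive example, and also the first positive example in a different block, if there is one. For each marked example, with coordinate $w\in W$, include $\N\times G(w)$ unless it contains a negative example.
\end{enumerate}
If a search for a consistent set fails, use $\emptyset$. Under a realizable distribution this has probability zero. All hypotheses are Borel sets.

The map $w\mapsto G(w)$ cannot be used inside an application of Fubini's theorem. We first remove it, at the price of letting the rule depend on the marginal $\mu$. Call a pair $(s,G)$ \emph{heavy} if $\mu(\{s\}\times\N\times G)>0$. These sets have pairwise countable intersections and $\mu$ is non-atomic. So there are only countably many heavy pairs, and almost every point lies on at most one of them. Let $\LL_\mu$ be defined like $\LL$, except that a marked example proposes the heavy curve through it, and proposes nothing if there is no unique such curve. Then $\LL_\mu$ is jointly Borel.

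\begin{lemma}[Assuming Martin's Axiom]
\label{l:version}
If $P$ has a non-atomic marginal $\mu$, then $\mu(\LL(S)\sd\LL_\mu(S))=0$ for $P^n$-almost every $S$. In particular, $\LL$ is a learning rule.
\end{lemma}

\begin{proof}
A curve $G$ has fewer than $2^{\aleph_0}$ predecessors, each meeting it in a finite set. So the set of points of $\{s\}\times\N\times G$ at which $G(w)\neq G$ has cardinality less than $2^{\aleph_0}$, and is $\mu$-null. Almost every sample avoids these sets for all heavy pairs. For such a sample, a marked example lying on a heavy curve proposes that curve under both rules. Any other marked example proposes a $\mu$-null set under $\LL$ and nothing under $\LL_\mu$. No other part of the hypothesis depends on the curves proposed.
\end{proof}

\begin{theorem}[Assuming Martin's Axiom]
\label{th:upper}
For every realizable $P$, the rule $\LL$ satisfies $e_n(P)=o(1/\sqrt n)$.
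\end{theorem}

\begin{proof}
Suppose first that samples of some size fail to be thin with positive probability. Since thinness passes to subsamples, the probability of a thin sample is exponentially small. By Lemma \ref{l:structure}(1), the target is a concept up to a null set. Only finitely many concepts precede it, and each one of positive error is consistent with an exponentially small probability. So $e_n(P)$ decays exponentially.

Now suppose that almost all samples are thin. By Lemma \ref{l:version} we may work with $\LL_\mu$, to which the leave-one-out argument (cf.\ \cite{HLW}) applies. Draw $z=(z_1,\ldots,z_{n+1})$ from $P^{n+1}$, and call an index $h$ \emph{bad} if $\LL_\mu$, given $z$ with $z_h$ deleted, errs on $z_h$. Then $(n+1)e_n(P)$ is the expected number of bad indices.

If $z$ has no positive examples, no index is bad. Otherwise let $s$ be its top, and $h_1$ the index of the first positive example over $s$. Deleting an example with index $h\neq h_1$ does not change the top. Since $z$ is thin, such an $h$ can be bad only if $z_h$ lies over $s$. The index $h_1$ contributes at most $1/(n+1)$ to $e_n(P)$. We estimate the other bad indices separately in the two cases of the rule.

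\emph{Case} (a). By Lemma \ref{l:structure}(2), for each $k$ there is at most one node $s_k$ of length $k$ that occurs as the top, apart from a null event. We use the following consequence of the $\e$-net theorem \cite{BEHW}: for a countable class of VC dimension at most $d\ge1$, the expected supremum of the measures of its members missed by a sample of size $n\ge2$ is at most $cd\log n/n$, with $c$ an absolute constant. Apply it to the symmetric differences, over $s_k$, of the target and the members of $\DD_{k+1}$. The total contribution of this case to $e_n(P)$ is at most
\[c\sum_{j\le k_n}d_j\frac{\log n}n\le c\,n^{-3/4}\log n.\]

\emph{Case} (b). If the positive mass lies over finitely many nodes, this case has probability zero for large $n$. Otherwise the target is some $T_b$, and over $s$ it equals $D(i,a)$ for some $i$ and $a$. Let $N$ be the number of positive examples of $z$ over $s$, and $h_2$ the index of the second marked example, if there is one. Deleting an index $h\notin\{h_1,h_2\}$ does not change the marked examples. There are four ways in which such an $h$ could be bad.
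\begin{itemize}
\item $z_h$ is positive and lies outside block $i$. Then some marked example also lies outside block $i$, and hence on $G_a$. Almost surely this implies that $(s,G_a)$ is heavy and is the curve proposed. It contains no negative example, so it is included, and $h$ is not bad.
\item $z_h$ is positive and lies in block $i$, which is not included. All examples in this block are positive, so it holds fewer than $\sqrt N+1$ examples of $z$.
\item $z_h$ is negative and lies in an included block. It is then the only negative example in a block with at least $\sqrt N$ positive ones. There are at most $\sqrt N$ such blocks.
\item $z_h$ is negative and lies on an included curve. It is then the only negative example on that curve. There are at most two such indices.
\end{itemize}
Counting $h_2$ as well, we get at most $2\sqrt N+4$ bad indices. Let $r_n\to0$ be the mass of $P$ over the nodes of length at least $k_n$. In the present case, $N$ is at most the number of examples over these nodes, whose expectation is $(n+1)r_n$. By Jensen's inequality, for large $n$,
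\[e_n(P)\le\frac5{n+1}+c\,n^{-3/4}\log n+2\sqrt{\frac{r_n}{n+1}}=o(1/\sqrt n).\qedhere\]
\end{proof}

\section{Proofs of the two main theorems}

\subsection{Proof of Theorem \ref{th:main}}

\noindent(1)$\Rightarrow$(2) and (5)$\Rightarrow$(1) are immediate.

\noindent(2)$\Rightarrow$(3): Theorem \ref{th:nec}.

\noindent(3)$\Rightarrow$(4): Lemma \ref{l:perfect}.

\noindent(4)$\Rightarrow$(5): by dominated convergence, a countable subclass witnessing universal separability has the same closures $K_\mu$ and the same realizable distributions as $\CC$. Apply Theorem \ref{th:exp} to it. Separability is used only in this implication. \qed

\subsection{Proof of Theorem \ref{th:root}}

Take the class of Definition \ref{d:class}. Statements (1), (2) and (3) are Theorems \ref{th:lower}, \ref{th:upper} and \ref{th:joint} respectively. Martin's Axiom enters only through Lemma \ref{l:version}. \qed

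\section{Conclusion and Open Problems}

For universally separable classes, replacing points with uncountable sets gives the exact criterion for exponential learning under non-atomic measures, and the gap between exponential and linear rates persists. Beyond the linear rate the distribution-free picture breaks down under Martin's Axiom, even for a countable class. Both halves of the example depend on condition (\ref{eq:meas}): the upper bound uses that nothing stronger is required, and the lower bound uses that it holds at every sample size.

We have not determined all the possible rates. Do exponents other than $1$ and $1/2$ occur? Under Martin's Axiom, is a class that is learnable at some rate always learnable at rate $n^{-1/2+o(1)}$?

The rule of Theorem \ref{th:exp} involves a choice of ultrafilters, and we have only shown that its error is measurable. Can it be made jointly measurable?

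Finally, Theorem \ref{th:upper} needs only that sets of cardinality less than continuum are null. Is it consistent with ZFC that the trichotomy holds under non-atomic measures for every countable class, with learning rules as defined here?

\end{document}
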